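\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\bm{\mathbf}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\CC{{\cal C}}
\def\LL{{\cal L}}
\def\JJ{{\cal J}}
\def\FF{{\cal F}}
\def\eps{\epsilon}
\def\pr{{\rm pr}}
\def\cp{{\rm cap}}
\def\qed{\hfill$\diamondsuit$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{{\bf A Central Limit Theorem For Linear Random Fields \\ On Convex Sets In The Plane}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a linear random field on $\Z^2$ with square summable coefficients and centered i.i.d.\ innovations of finite variance. Its sums over any sequence of finite convex sets are shown to be asymptotically normal, provided only that their variances tend to infinity.
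\end{abstract}

\section{Introduction}

Let $\bm{a} = (a_j)$ be a real array in $\ell^2(\Z^2)$, and let $\xi_j$, $j\in\Z^2$, be independent variables whose common distribution function $F$ has mean $0$ and variance $1$. They generate the field
$$
X_j = \sum_{k\in\Z^2} a_{j+k}\xi_{-k}.
$$
Its sum over a finite set $\Gamma\subset\Z^2$ is
$$
S = \sum_{j\in\Gamma}X_j = \sum_{k\in\Z^2} b_k\xi_{-k},\qquad b_k = \sum_{j\in\Gamma}a_{j+k},
$$
with variance $\sigma^2 = \sigma^2(\bm{a},\Gamma) = \sum_k b_k^2$. When $\sigma>0$, write $G(z;\bm{a},\Gamma,F)$ for the distribution function of $S/\sigma$, and put $\rho(\bm{a},\Gamma) = \max_k|b_k|/\sigma$. Let $\Phi$ be the standard normal distribution function, and let ${\cal H}$ be any class of distributions with mean $0$, variance $1$ and uniformly integrable squares. Call $\Gamma$ {\it convex} if it is the intersection of $\Z^2$ with a bounded convex subset of $\R^2$.

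\begin{thm}\label{thm:main}
Fix $\bm{a}\in\ell^2(\Z^2)$. If $\Gamma_n\subset\Z^2$ are convex and $\sigma(\bm{a},\Gamma_n)\to\infty$, then $\rho(\bm{a},\Gamma_n)\to0$ and
$$
\sup_{F\in{\cal H}}\ \sup_z\ |G(z;\bm{a},\Gamma_n,F)-\Phi(z)|\to0 .
$$
\end{thm}

The sets may change shape with $n$. Nothing is assumed about their smoothness, curvature or width, or about the slopes of their sides, and the variance may grow arbitrarily slowly.

For intervals of $\Z$ this is Ibragimov's theorem \cite{I62}. Mallik and Woodroofe \cite{MW11} obtained it for rectangles and for unions of $\ell=o(\sigma^2)$ disjoint rectangles, and also for arbitrary sets when $\bm{a}$ is summable. A $d$-dimensional form of their result is the starting point of the local limit theory in \cite{FPS21}. A disc or a tilted square of diameter $n$ takes on the order of $n$ rectangles, so for these sets their condition is $\sigma^2/n\to\infty$. Other work on irregular regions restricts the coefficients. El Machkouri, Voln\'y and Wu \cite{EVW13} assume short range dependence, and Lahiri and Robinson \cite{LR16} treat long range dependence for regularly varying coefficients and dilates of a fixed region. Theorem \ref{thm:main} removes all such conditions for planar convex sets, and Corollary \ref{cor:rect} allows $O(\sigma^2)$ rectangles to be added or deleted. The theorem is confined to two dimensions and gives no rate. Unlike the result for rectangles it is not uniform in $\bm{a}$, and the closing example shows that it cannot be.

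The proof studies the Fourier transform of $\Gamma$ on a measurable set where the spectral density is bounded below. Several of its tools are borrowed. The set is cut into Macbeath regions \cite{M52}, as in the cap coverings of \cite{BL88}; see \cite{BP26} for related partitions in Fourier analysis. Sorting the boundary by rational directions is familiar from lattice point problems \cite{H96}. The second moment count in Proposition \ref{prop:cap} is in the style of the metric geometry of numbers \cite{S60}. The fourth moment bound in Proposition \ref{prop:test} begins with the argument of Fefferman and C\'ordoba \cite{F73}, \cite{C77}. The truncation in Proposition \ref{prop:null} follows the pattern of the $A$-integral \cite{A81}.

\section{Generalities}

Write $e(t)=e^{2\pi\imath t}$ and $l_\lambda=\log_2(2\lambda)$, and let $\langle t\rangle$ be the distance from $t$ to $\Z$. Let $m$ be Haar measure on $\T^2=\R^2/\Z^2$ and $\pr:\R^2\to\T^2$ the projection. Area is denoted by $|\cdot|$ and the determinant of two vectors by $\wedge$. A {\it direction} is a primitive vector $u\in\Z^2$, with $u$ and $-u$ identified. For distinct directions $u$ and $v$, the variables $u\cdot\theta$ and $v\cdot\theta$ are independent and uniform modulo $1$ under $m$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, are absolute unless a dependence is indicated. They never depend on $n$.

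The {\it kernel} of $\Gamma$ is $D(\theta)=\sum_{j\in\Gamma}e(j\cdot\theta)$. Theorem \ref{thm:main} reduces to the following statement about kernels.

\begin{prop}\label{prop:main}
Let $E=-E$ be a Borel subset of $\T^2$ with $m(E)>0$, and let $D_n$ be the kernels of convex sets. If $\sigma_n\to\infty$ are numbers for which $\Vert D_n\Vert_{L^2(E)}\le\sigma_n$, then $D_n/\sigma_n\to0$ weakly in $L^2(E)$.
\end{prop}

{\it Proof of Theorem \ref{thm:main} from Proposition \ref{prop:main}}. Let $f(\theta)=\sum_ja_je(-j\cdot\theta)$, so that $\sigma=\Vert fD\Vert_2$ and $b_0=\int fD\,dm$. Translate each $\Gamma_n$ so that $|b_k|$ is largest at $k=0$. For small $\eta>0$ let $E=\{|f|\ge\eta\}$. Then $\Vert D\Vert_{L^2(E)}\le\sigma/\eta$, and
\be\label{eq:reduce}
\rho\le{1\over\sigma}\Big|\int_EfD\,dm\Big|+m(\{f\ne0\}\setminus E)^{1/2}.
\ee
Let $n\to\infty$ and then $\eta\to0$ to get $\rho\to0$. By Proposition 1 of \cite{MW11}, $\sup_z|G-\Phi|\to0$ uniformly in $F\in{\cal H}$ whenever $\rho\to0$. \qed

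The Fourier coefficients of $D_n/\sigma_n$ tend to zero, so Proposition \ref{prop:main} is immediate for $E=\T^2$. In general $E$ may be nowhere dense, and $D_n$ may be very large off $E$. Information will be carried from $E$ to the rest of the torus along lines through the origin. For a Borel function $f$ on $\T^2$, let
$$
\CC f(\zeta)=\int_\R f(t\zeta)\,{dt\over\pi(1+t^2)},\qquad \zeta\in\R^2 .
$$
Call a measure $\nu$ on $\R^2$ {\it admissible} if it has density at most $1$, has mass $\Vert\nu\Vert\le1$, and satisfies $\nu\{|u\cdot\zeta|\le\eps\}\le2\eps$ for all directions $u$ and all $\eps>0$. Let $\cp\,\Omega$ be the supremum of $\nu(\Omega)$ over admissible $\nu$. For $R\ge1$,
\be\label{eq:scale}
\CC1_E(R\zeta)\le R\,\CC1_E(\zeta),\qquad m(\pr(R\Omega))\le R^2\,\cp\,\Omega .
\ee
The first inequality compares two Cauchy densities. For the second, choose a Borel set $\Omega'\subset R\Omega$ that projects bijectively onto $\pr(R\Omega)$; Lebesgue measure on $\Omega'/R$ is admissible.

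\begin{prop}\label{prop:cap}
{\rm(a)} $\cp\{\CC|f|\ge t\}\lesssim t^{-4}\Vert f\Vert_4^4$ for $t>0$.

{\rm(b)} If $m(E)>0$, then $\cp\{\CC1_E<\omega\}\to0$ as $\omega\to0$.
\end{prop}

{\it Proof}. Let $\nu$ be admissible, and let $p\le1$ be the density of the image of $dt\,d\nu$ on $[1,2]\times\R^2$ under $(t,\zeta)\mapsto t\zeta$. The periodization of $p$ has squared $L^2$ norm $\sum_{k\in\Z^2}\int p(x)p(x-k)\,dx$. The term $k=0$ is at most $\Vert\nu\Vert$. On substituting $x=t\zeta$ and $x-k=t'\zeta'$, the other terms add up to $\iint{\cal K}\,d\nu\,d\nu$, where
$$
{\cal K}(\zeta,\zeta')={\#\{k\in\Z^2\setminus\{0\}:\ k\in[1,2]\zeta-[1,2]\zeta'\}\over|\zeta\wedge\zeta'|}.
$$
By symmetry suppose that $|\zeta'|\le|\zeta|$. If the parallelogram $[-2,2]\zeta+[-2,2]\zeta'$ contains two independent lattice vectors, then it has $O(|\zeta\wedge\zeta'|)$ lattice points, and ${\cal K}\lesssim1$. Otherwise, if ${\cal K}\ne0$, the points counted are multiples $iv=t\zeta-t'\zeta'$ of one direction $v$, with $|v|\le4|\zeta|$. Put $\beta=|v\wedge\zeta|$. Taking determinants with $\zeta$ and with $v$ gives
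$$
|i|\beta\le2|\zeta\wedge\zeta'|,\qquad |v\wedge\zeta'|\le2\beta .
$$
So ${\cal K}\le4/\beta$, and $\zeta'$ lies in a strip of $\nu$-measure at most $4\beta$. For a given $\zeta$, at most one direction has $|v|\le4|\zeta|$ and $\beta<1/8$, since two of them would have a determinant less than $1$ in absolute value. Therefore $\iint{\cal K}\,d\nu\,d\nu\lesssim\Vert\nu\Vert$, and
$$
\int\!\!\int_1^2|f(t\zeta)|\,dt\,d\nu\lesssim\Vert\nu\Vert^{1/2}\Vert f\Vert_2 .
$$
The image of $\nu$ under dilation by $2^i$ is admissible if $i\ge0$, and becomes so after multiplication by $4^i$ if $i<0$. Apply the last display to these measures and to $f^2$. By Schwarz' inequality,
$$
\int\!\!\int_1^2|f(\pm2^it\zeta)|\,dt\,d\nu\lesssim\max(1,2^{-i/2})\Vert\nu\Vert^{3/4}\Vert f\Vert_4 .
$$
Summing with the weights $2^{-|i|}$ gives $\int\CC|f|\,d\nu\lesssim\Vert\nu\Vert^{3/4}\Vert f\Vert_4$. Restricting $\nu$ to $\{\CC|f|\ge t\}$ gives (a).

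For (b), take a real trigonometric polynomial $\Pi$ of mean $m(E)$ that is close to $1_E$ in $L^4$. By (a), $\CC|1_E-\Pi|(R\zeta)\le m(E)/4$ off a set of small capacity, uniformly in $R\ge1$. Also $\CC\Pi(R\zeta)=\sum_h\hat\Pi(h)e^{-2\pi R|h\cdot\zeta|}\ge3m(E)/4$ off finitely many strips of width $O_\Pi(1/R)$. Fix a large $R$ and use (\ref{eq:scale}). \qed

Let $\LL=\CC\log|D|$. The next result bounds $\LL$ from above. A lower bound will come from Jensen's inequality.

\begin{prop}\label{prop:jensen}
Suppose that $m(E)>0$, that $\Vert D\Vert_{L^2(E)}\le\sigma\le s$, and that
\be\label{eq:tail}
m\{|D|>\lambda s\}\lesssim l_\lambda^3/\lambda,\qquad\lambda\ge1 .
\ee
{\rm(a)} For $\lambda\ge2$ and $0<\omega\le1$,
$$
\cp\{\CC1_E\ge\omega,\ \LL\ge\log(\lambda s)\}\lesssim\omega^{-4}l_\lambda^3\lambda^{-1-\omega/16}.
$$
{\rm(b)} For fixed $E$ and $\eta>0$, $\cp\{\LL\ge\log(\eta s)\}\to0$ as $\sigma/s\to0$.
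\end{prop}

{\it Proof}. Let $f_\Lambda=\log^+(|D|/\Lambda s)$, so that $\Vert f_\Lambda\Vert_4^4\lesssim l_\Lambda^3/\Lambda$. For (a), take $\Lambda=\lambda^{1+\omega/16}$ and $B=E\cap\{|D|>\lambda^{3/4}s\}$, so that $m(B)\le\lambda^{-3/2}$. Then
$$
\LL-\log(\Lambda s)\le\CC f_\Lambda-{\textstyle{1\over4}}(\log\lambda)\,\CC1_{E\setminus B}.
$$
On the set in (a), therefore, either $\CC1_B\ge\omega/2$ or $\CC f_\Lambda\ge(\omega/16)\log\lambda$. Now use Proposition \ref{prop:cap}(a).

For (b), take $B=E\cap\{|D|>\sqrt{\sigma s}\}$, so that $m(B)\le\sigma/s$. Choose $\omega$ small and $C'$ large, and then let $\sigma/s$ be small. By Proposition \ref{prop:cap}, the inequalities $\CC1_E\ge\omega$, $\CC f_1\le C'$ and $\CC1_B\le\omega/2$ hold off a set of small capacity. Where they hold, $\LL-\log s\le C'-(\omega/4)\log(s/\sigma)$, and this tends to $-\infty$. \qed

\section{Convex Sets}

Let $\Gamma$ be convex and not contained in a line. Dilate its convex hull about the centroid $z_*$ by a factor slightly greater than $1$, so that the interior $K$ of the result satisfies $K\cap\Z^2=\Gamma$. The Macbeath region of $z\in K$, centered at the origin, is
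$$
M_z=(K-z)\cap(z-K).
$$
Let $\Vert\cdot\Vert_z$ be the norm with unit ball $M_z$, let $M_z^\circ$ be the polar set, and let
$$
V(z)=|M_z|,\qquad N(z)=\max\Big(1,\ V(z),\ \max_u\,1/\Vert u\Vert_z\Big).
$$
By Minkowski's theorem on successive minima, a fixed multiple of $M_z$ contains $\asymp N(z)$ lattice points, and any translate of it contains $\lesssim N(z)$.

Convexity gives $M_{(1-t)z+tz'}\supset(1-t)M_z$ for $z'\in\overline K$. Two consequences will be used. First,
\be\label{eq:slow}
(1-t)M_z\subset M_{z'}\subset(1+t)M_z\quad{\rm if}\ \Vert z'-z\Vert_z\le t<1 .
\ee
Second, let $z_t=z_0+t(z_*-z_0)$ with $z_0\in\partial K$. Since $K-z_*\subset2M_{z_*}$,
\be\label{eq:ray}
(t/t')M_{z_{t'}}\subset M_{z_t}\subset CM_{z_{t'}},\qquad\Vert z_t-z_{t'}\Vert_{z_{t'}}\le2,\qquad0<t\le t'\le1 .
\ee

Choose a maximal family of points $z_Q\in K$ for which the sets $z_Q+M_{z_Q}/100$ are disjoint. The sets $Q=z_Q+M_{z_Q}/4$ are the {\it cells}. Quantities attached to a cell, such as $M_Q$ or $N(Q)$, are those of its center. By (\ref{eq:slow}), the sets $z_Q+M_Q/8$ cover $K$, and the sets $z_Q+M_Q/2$ have bounded overlap. Normalizing bump functions gives a smooth partition of unity $\varphi_Q\ge0$ on $K$, with $\varphi_Q$ supported in $Q$ and $|\partial_h^i\varphi_Q|\le C_i\Vert h\Vert_Q^i$. Thus
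$$
D=\sum_QD_Q,\qquad D_Q(\theta)=\sum_j\varphi_Q(j)e(j\cdot\theta).
$$
For $R\ge1$,
\be\label{eq:cell}
\int_{\T^2\setminus\pr(RM_Q^\circ)}|D_Q|\,dm\lesssim R^{-8},\qquad m(\pr(RM_Q^\circ))\lesssim{R^2\over N(Q)}.
\ee
The first bound follows from Poisson summation and the decay of $\hat\varphi_Q$. The second holds because $M_Q^\circ$ has area $\asymp1/V(Q)$ and lies in each strip $|u\cdot\zeta|\le\Vert u\Vert_Q$.

The norms have an explicit form. In any linear coordinates, write $K=\{(x,y):y\in I,\ g(y)<x<\tilde g(y)\}$. Let $\mu$ be the measure $g''$, with infinite atoms added at the ends of $I$, and let
$$
r(y,d)=\max\{r:\ r\,\mu(y-r,y+r)\le d\}.
$$
This measures how far the boundary stays straight to within $d$. It is $1$-Lipschitz in $y$, and $r(y,d)\le r(y,\lambda d)\le\lambda r(y,d)$ for $\lambda\ge1$. The {\it depth} $d$ of $z=(x,y)$ is its distance to the nearer end of its horizontal chord. Statements are made for left ends and apply equally to right ends. With $r=r(y,d)$ and $\alpha=g'(y+)$,
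\be\label{eq:norm}
\Vert h\Vert_z\asymp{|h_1-\alpha h_2|\over d}+{|h_2|\over r}.
\ee
To see this, suppose first that both terms are at most $1/8$. Then $z\pm h$ lie between $3d/4$ and $9d/8$ to the right of the graph of $g$, on chords of length at least $7d/4$, and so belong to $K$. Conversely, $z\pm h\in K$ implies $|h_1-\alpha h_2|<d$ and $g(y+h_2)+g(y-h_2)-2g(y)<2d$, whence $|h_2|\le4r$.

In particular $V\asymp dr$ in area preserving coordinates. Within a cell, $d$ and $r$ vary by bounded factors and $\alpha$ varies by $O(d/r)$.

\begin{prop}\label{prop:count}
Let $d,t>0$, and consider the heights $y$ with $r(y,d)\le t$.

{\rm(a)} Those with $g'(y+)$ in a given interval of length $\beta$ can be covered by $O(1+\beta t/d)$ intervals of length $t$.

{\rm(b)} Let $t,L\ge1$ and $h\in\Z^2$. Those for which $g(y)+h_1$ is within $Ld$ of $\tilde g(y+h_2)$ can be covered by $O(Lt)$ intervals of length $t$. If $h_2\ne0$, the same holds with $g(y+h_2)$ in place of $\tilde g(y+h_2)$.
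\end{prop}

{\it Proof}. Each such height has $\mu(y-2t,y+2t)>d/2t$. Take a maximal $6t$-separated set of the heights in question. The slope increases by $d/2t$ around each of its points, which gives (a).

For (b), let $P(y)$ be $\tilde g(y+h_2)-g(y)$ or $g(y+h_2)-g(y)$. In the first case $P''\le-\mu$. In the second, $P$ is monotone, and $|P'(y)|$ is at least the $\mu$-measure of a unit interval with endpoint $y$. In both cases the total variation of $P$ over $[y-3t,y+3t]$ is at least $d/4t$ when $P$ is defined there. The set $\{|P-h_1|\le Ld\}$ consists of at most two intervals, over which the total variation is at most $4Ld$. So it contains $O(Lt)$ of the separated points. \qed

By (a), the points with $d\asymp d_0$, $r\lesssim r_0$, and $\alpha$ in an interval of length $\beta$ have area
\be\label{eq:window}
O(d_0r_0+\beta r_0^2).
\ee

By {\it $u$-coordinates} we mean coordinates in a basis of $\Z^2$ whose first vector is $u$. In them $\Vert u\Vert_z=1/d$, and integer heights are called {\it rows}. The rows cut the convex hull of $\Gamma$ into trapezoids. Their images in $K$, taken closed below and open above, are the {\it bands}. Their heights are treated as $1$, which affects only constants.

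Suppose that $d\ge1$ and that the chord at height $y$ has length at least $2d$. The {\it patch} of $(y,d)$ is the set of points in the middle half of the band of $y$ that lie between $d/8$ and $d/4$ from the left end. Its area is $\asymp d$. Since $\mu$ vanishes inside a band, the points of the patch have
\be\label{eq:patch}
\Vert u\Vert\asymp1/d,\qquad r\asymp\max(1,r(y,d)),\qquad V\asymp N\asymp dr .
\ee
Call a point {\it full} if $V\ge c_0N$. Here $c_0$ is an absolute constant, small enough for each of the finitely many uses below.

\begin{prop}\label{prop:full}
{\rm(a)} If $N(z)\ge2$, there is a full point $z'$ with $N(z')\asymp N(z)$ such that, for all directions $v$ and all $R\ge1$,
$$
\Vert v\Vert_{z'}\gtrsim\min(1,\Vert v\Vert_z),\qquad z+M_z\subset z'+CM_{z'},\qquad\pr(RM_z^\circ)\subset\pr(CRM_{z'}^\circ).
$$
{\rm(b)} If $z$ is full, then $\LL\ge\log N(z)-C$ on $M_z^\circ$.
\end{prop}

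{\it Proof}. For (a), take $z'=z$ unless $N(z)=1/\Vert u\Vert_z=d$ and $r<1$ in the coordinates of some direction $u$. In that case take $z'$ in the patch of $(y,d)$. It has the same $\alpha$ as $z$, comparable depth, and $r\asymp1$. The assertions follow from (\ref{eq:norm}). For the last of them, note that $\pr(CRM_{z'}^\circ)$ contains the whole strip $\langle u\cdot\theta\rangle\le R/d$.

For (b), the function $t\mapsto D(t\zeta)e(-t\min_{j\in\Gamma}\zeta\cdot j)$ is bounded and analytic in the upper half plane. Jensen's inequality at $t=\imath$ gives
$$
\LL(\zeta)\ge\log\sum_{j\in\Gamma}\exp\Big[-2\pi\Big(\zeta\cdot j-\min_{j'\in\Gamma}\zeta\cdot j'\Big)\Big]\ge0 .
$$
Also $\LL(-\zeta)=\LL(\zeta)$. So it suffices, for large $N(z)$, to find $\gtrsim N(z)$ points of $\Gamma$ at which the linear function $\zeta$ is within $C$ of one of its two extreme values. Increasing $|\zeta|$ only makes this harder, so assume $\zeta\in\partial M_z^\circ$.

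We first show that a translate of $cM_z$ lies in the part of $K$ where $\zeta$ is within $C$ of an extreme value. Use coordinates in which $\zeta$ is the height, so that $r\asymp1$ at $z$, and write $I=(y_-,y_+)$. The claim is clear if the height of $z$ is within a large constant of $y_-$ or $y_+$. Otherwise $\mu(y_-+1,y_+-1)\gtrsim d$. Let $w_-$ and $w_+$ be the chord lengths at $y_-+1$ and $y_+-1$, and suppose $w_-\ge w_+$. The chord length is nonnegative, with second derivative at most $-\mu$, so
$$
\mu(y_-+1,y_+-1)\le w_-+w_+\le2w_- .
$$
Hence $w_-\gtrsim d$. Between the heights $y_-+1$ and $y_-+2$, chords have length at least $w_-/2$ and $|g'-\alpha|\le2w_-$. By (\ref{eq:norm}) this part of $K$ contains a translate of $cM_z$.

Now pass to $u$-coordinates, where $u$ minimizes $\Vert u\Vert_z$. Then $d\gtrsim\sqrt{V(z)}$ is large, and $r\gtrsim1$ because $z$ is full. The translate contains $\gtrsim r$ horizontal segments of length $\gtrsim d$, in different bands, each at distance at least $c$ from the edges of its band. Each segment has the form $(1-t)I_0+tI_1$, where $c\le t\le1-c$ and $I_0,I_1$ are segments in the two edges. The gap between $\zeta$ and its extreme value is affine and nonnegative, so it is bounded on $I_0\cup I_1$. One of $I_0,I_1$ has length $\gtrsim d$. Undoing the dilation, we obtain $\gtrsim dr\asymp N(z)$ points of $\Gamma$. \qed

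\section{Levels}

Assume from now on the hypotheses of Proposition \ref{prop:main}, and drop the index $n$. It is enough to prove the conclusion along a subsequence of any given subsequence. If $\Gamma$ lies on a line of direction $u$, then $|D|\le1/\langle u\cdot\theta\rangle$. For such sets $D/\sigma\to0$ in measure, and hence weakly in $L^2(E)$. So suppose that no $\Gamma$ lies on a line.

The first task is to choose a scale $s$ for $D$. In $u$-coordinates, let $Y_u(d,t)$ be the number of rows $y\in I$ with $r(y,d)\le t$, counting left and right ends separately. It decreases in $d$, increases in $t$, and satisfies $Y_u(\lambda d,\lambda t)\ge Y_u(d,t)$ for $\lambda\ge1$.

Let $C_1$ be a large absolute constant, specified in Section 6, and let $T\ge2$. A number $\eps=2^i/T\le1$, $i=0,1,\dots$, is {\it $T$-heavy} for $u$ if
$$
Y_u(1/\eps,T\eps)\ge C_1(T\eps)^2 .
$$
Let $\eps_u(T)$ be the largest such number. If there is none, let $\eps_u(T)=1/T$ when some point has $d\ge T$ and $r\le1$ in $u$-coordinates, and let $\eps_u(T)=0$ otherwise. Put
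$$
\psi_T(z)=\max\Big({V(z)\over T},\ \max_u{\eps_u(T)\over\Vert u\Vert_z}\Big).
$$
The clause about $1/T$ ensures that
\be\label{eq:N}
N(z)\lesssim T\max(1,\psi_T(z)).
\ee
Suppose that $\max(\eps_u(T),1/T)\lesssim\eps$ and that $\eps$ is small. Comparison with a non-heavy number of the order of $\eps$ gives
\be\label{eq:light}
Y_u(c/\eps,CT\eps)\lesssim(T\eps)^2,\qquad|\{z:\Vert u\Vert_z\asymp\eps,\ V(z)\lesssim T\}|\lesssim T^2\eps .
\ee
The second bound follows from the first because $r$ is $1$-Lipschitz in $y$.

If $\eps$ is heavy, Proposition \ref{prop:count}(b) with $h=0$ shows that only $O((T\eps)^2)$ of the rows counted have chords shorter than $2/\eps$. For large $C_1$, then, at least three quarters of them have patches, of total area $\gtrsim T$. So only finitely many $\eps_u(T)$ are positive, and none are when $T$ is very large.

Let $\delta>0$ be a small absolute constant. Define $s$ to be the least $T\in\{\sigma,2\sigma,4\sigma,\dots\}$ for which
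\be\label{eq:s}
\sum_u\eps_u(T)+T^{-2}|\{\psi_T\le1\}|\le\delta .
\ee
Write $\eps_u=\eps_u(s)$ and $\psi=\psi_s$. Sums involving $\eps_u$ run over the directions with $\eps_u>0$, of which there are at most $s$. The plan is to prove that $D/s$ tends weakly to zero on almost all of $E$, and then that $s=O(\sigma)$.

\begin{prop}\label{prop:growth}
For $\lambda\ge1$, $\#\{j\in\Gamma:\psi(j)\le\lambda\}\lesssim s^2\lambda l_\lambda$.
\end{prop}

{\it Proof}. We first prove the same bound for the area of $\{\psi\le\lambda\}$, using the standard coordinates. Given $z$ in this set, let $z'$ be the point on the same side of the same chord with depth $d/C\lambda$, where $C$ is large. Then $V(z')\le s$. The points $z$ for which $\psi(z')\le1$ have area at most $C\lambda s^2$.

For any other $z$, there is a $u=(p,q)$ with $\Vert u\Vert_{z'}<\eps_u$, while $\Vert u\Vert_z\ge\eps_u/\lambda$. By (\ref{eq:norm}), for large $C$,
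$$
{|p-q\alpha|\over d}\lesssim{\eps_u\over\lambda}\lesssim{|q|\over r}\lesssim\eps_u .
$$
So $q\ne0$, $|\alpha-p/q|\lesssim d/r$, and $r$ lies in one of $O(l_\lambda)$ dyadic ranges determined by $u$. Also $dr\lesssim\lambda s$. By (\ref{eq:window}), each dyadic pair $(d,r)$ contributes area $O(dr)$. The total is $O(\lambda sl_\lambda)$ for each $u$, and the area bound follows.

Next let $j\in\Gamma$ with $\psi(j)\le\lambda$. If $\psi(z_*)<\lambda$, then $\#\Gamma\lesssim N(z_*)\lesssim\lambda s$ and we are done. Otherwise $\psi(z)=\lambda$ at some $z$ between $j$ and $z_*$, and $N(z)\ge2$. Apply Proposition \ref{prop:full}(a) to $z$, and take a cell $Q$ containing the resulting point. By (\ref{eq:ray}) and (\ref{eq:N}), $j\in z_Q+CM_Q$ and $\psi\lesssim\lambda$ on $Q$. Each such $Q$ accounts for $O(N(Q))=O(|Q|)$ points $j$. Summing over $Q$ and using the area bound completes the proof. \qed

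Give each cell that meets $\Gamma$ a dyadic {\it level}. The level is $1$ if $\psi(Q)<2$, and is $\lambda\ge2$ if $\lambda\le\psi(Q)<2\lambda$. For any family $\FF$ of cells of level at most $\lambda$, Proposition \ref{prop:growth} gives
\be\label{eq:L2}
\Big\Vert\sum_{Q\in\FF}D_Q\Big\Vert_2^2\lesssim s^2\lambda l_\lambda,\qquad\sum_{Q\in\FF}N(Q)\lesssim s^2\lambda l_\lambda .
\ee
The second bound holds because $z_Q+M_Q/2$ contains $\gtrsim N(Q)$ points of $\Gamma$.

Call a cell of level $\lambda\ge2$ {\it small} if $N(Q)<\lambda s/l_\lambda$. For such a cell $\psi(Q)=\eps_u/\Vert u\Vert_Q$ for some $u$, and the cell is {\it assigned} to one such $u$. Let $D_{u,\lambda}$ be the sum of $D_Q$ over the small cells of level $\lambda$ assigned to $u$. Let $D_\lambda^*$ be the sum over the cells of level $\lambda$ that are not small. Then
$$
D=\sum_\lambda D_\lambda^*+\sum_uD_u,\qquad D_u=\sum_\lambda D_{u,\lambda}.
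$$

To estimate the small cells, put
$$
w_u(\theta)={\eps_u\over\langle u\cdot\theta\rangle},\qquad Z_u(\tau)=Y_u(1/\eps_u,\ s\eps_u/\tau)\,1_{\{s\eps_u\ge\tau\}} .
$$
By (\ref{eq:light}), $Z_u(\tau)\lesssim(s\eps_u)^2$ for $\tau\gtrsim1$. In $u$-coordinates, the points of the cells in $D_{u,\lambda}$ have $1/\eps_u\le d\asymp\lambda/\eps_u$ and $\max(1,r)\lesssim s\eps_u/l_\lambda$. So these cells contain $O(\lambda Z_u(cl_\lambda)/\eps_u)$ lattice points. The coefficients of $D_{u,\lambda}$ change by $O(\eps_u/\lambda)$ under a step $u$. Parseval's identity therefore gives
\be\label{eq:small}
\Vert D_{u,\lambda}\Vert_2^2+\lambda^2\Vert D_{u,\lambda}/w_u\Vert_2^2\lesssim\lambda Z_u(cl_\lambda)/\eps_u\lesssim\lambda s^2\eps_u .
\ee
For a set $U$ of directions and a dyadic $\Lambda\ge1$, Schwarz' inequality now yields
\be\label{eq:theta}
\Big|\sum_{u\in U}\sum_{\lambda>\Lambda}D_{u,\lambda}\Big|^2\le\Theta\sum_{u\in U}w_u^2,\qquad\int\Theta\,dm\lesssim{1\over\Lambda}\sum_{u\in U}{Z_u(cl_\Lambda)\over\eps_u}\lesssim{s^2\over\Lambda},
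\ee
where $\Theta=\sum_{u\in U}|\sum_{\lambda>\Lambda}D_{u,\lambda}/w_u|^2$. The set $W_t=\bigcup_u\{w_u>t\}$ satisfies
\be\label{eq:w}
m(W_t)\lesssim1/t,\qquad\int_{\T^2\setminus W_t}\sum_uw_u^2\,dm\lesssim t .
\ee
Hence $m\{\sum_uw_u^2>t^2\}\lesssim1/t$. By pairwise independence, the same bound holds for $\sum_{v\ne u}w_v^2$ conditionally on $u\cdot\theta$.

Pass to a subsequence along which $\sigma/s$ converges and $\eps_u\to\bar\eps_u$ for every $u$. Since $\sum\bar\eps_u\le\delta$, the series $\sum\bar\eps_u^2/\langle u\cdot\theta\rangle^2$ converges almost everywhere, as in (\ref{eq:w}). For small $\omega>0$, let $E_0$ be the set of $\theta\in E\setminus\pr\{\CC1_E<\omega\}$ such that
$$
\sum_u\bar\eps_u^2/\langle u\cdot\theta\rangle^2\le1/\omega,\qquad\langle u\cdot\theta\rangle\ge\omega|u|^{-3}\ \ {\rm for\ all\ directions}\ u .
$$
Then $E_0=-E_0$ does not depend on $n$. By Proposition \ref{prop:cap}(b) and (\ref{eq:scale}), $m(E\setminus E_0)\to0$ as $\omega\to0$. Fix $\omega$ with $m(E_0)>0$. Constants in estimates on $E_0$ may depend on this set.

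\begin{prop}\label{prop:large}
The bound (\ref{eq:tail}) holds, and $\int_{E_0}|D_\lambda^*|\,dm\lesssim s/l_\lambda^2$. Consequently the sequence $s^{-1}\sum_uD_u$ is uniformly integrable on $E_0$.
\end{prop}

{\it Proof}. For $\lambda\ge2$ there are $O(sl_\lambda^2)$ cells in $D_\lambda^*$, by (\ref{eq:L2}). Let $B_{\lambda,R}$ be the union of their sets $\pr(RM_Q^\circ)$. By (\ref{eq:cell}),
\be\label{eq:B}
m(B_{\lambda,R})\lesssim R^2l_\lambda^3/\lambda,\qquad\int_{\T^2\setminus B_{\lambda,R}}|D_\lambda^*|\,dm\lesssim sl_\lambda^2R^{-8}.
\ee
To bound $m\{|D|>\Lambda s\}$ for dyadic $\Lambda$, use (\ref{eq:L2}) and Chebyshev's inequality for the levels up to $\Lambda$. For the higher levels, discard $W_\Lambda$ and the sets $B_{\lambda,R}$ with $\lambda>\Lambda$ and $R=(\lambda/\Lambda)^{1/4}$. These have total measure $O(l_\Lambda^3/\Lambda)$. On what remains, the higher levels have $L^1$ norm $O(sl_\Lambda^2)$, by (\ref{eq:theta})--(\ref{eq:B}). Markov's inequality gives (\ref{eq:tail}).

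Now take $R=\sqrt{l_\lambda}$. By Proposition \ref{prop:full} and (\ref{eq:scale}), $E_0\cap B_{\lambda,R}\subset\pr(CR\,\Omega)$, where
$$
\Omega=\{\CC1_E\ge\omega/CR,\ \ \LL\ge\log(c\lambda s/l_\lambda)\}.
$$
For large $\lambda$, Proposition \ref{prop:jensen}(a) and (\ref{eq:scale}) then give
$$
m(E_0\cap B_{\lambda,R})\lesssim l_\lambda^C\lambda^{-1}\exp(-c\,\omega\sqrt{l_\lambda}).
$$
Use Schwarz' inequality and (\ref{eq:L2}) on this set, and (\ref{eq:B}) off it. This proves the second assertion for large $\lambda$, and for bounded $\lambda$ it follows from (\ref{eq:L2}).

Finally, $l_\lambda^{-2}$ is summable over dyadic $\lambda$, while $D/s$ and each $D_\lambda^*/s$ are bounded in $L^2(E_0)$. This gives the uniform integrability. \qed

\section{Curved Arcs}

The small cells lie along arcs where the boundary bends many times. Their sums can be bounded from below by correlating them with exponential sums along the boundary.

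Suppose that for each $n$ we are given a direction $u$ with $\eps_u>0$ and numbers $A$ and $d,t\ge1$ such that
\be\label{eq:arc}
Y_u(d,t)\gtrsim A^2,\qquad t=o(A),\qquad dt=o(s).
\ee
Work in $u$-coordinates, oriented so that at least half of the ends counted are left ends. Choose $\asymp A^2/t$ of these rows $y_1<y_2<\cdots$, at distance at least $20t$ from each other and from the ends of $I$. Let $J_i=[y_i-2t,y_i+2t]$, and let $\JJ$ be the set of integers in these blocks. Then $\#\JJ\asymp A^2$, $r(y,d)\le3t$ on $\JJ$, and $\mu$ gives mass at least $d/2t$ to the interior of each block.

Fix a nonzero $\kappa\ge0$ in $C_c^\infty(0,1/2)$, and let $x_y$ be the least integer exceeding $g(y)$. For $0<\theta_1<1$ put
$$
\Psi(\theta)=\kappa(d\theta_1)\sum_{y\in\JJ}e(g(y)\theta_1+y\theta_2),\qquad
\Xi(\theta)=\kappa(d\theta_1)\sum_{y\in\JJ}{e((x_y-g(y))\theta_1)\over1-e(\theta_1)} .
$$
Here $\theta_1=u\cdot\theta$. Since $0<x_y-g(y)\le1$,
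\be\label{eq:Xi}
{\rm Im}\,\Xi\ge{\textstyle{1\over2}}\,\#\JJ\,\kappa(d\theta_1)\cot(\pi\theta_1).
\ee
In the next result, constants may depend on $\kappa$ and on the constant in (\ref{eq:arc}). The $o$-terms are uniform when (\ref{eq:arc}) holds uniformly.

\begin{prop}\label{prop:test}
Let $P$ be the sum of $D_Q$ over a family of cells.

{\rm(a)} $\Vert\Psi\Vert_4^4\lesssim A^4/d$.

{\rm(b)} The Fourier coefficients of $P\overline\Psi$ at points $h\notin\Z u$ are $o(A^2)$, uniformly in $h$.

{\rm(c)} Suppose that the family contains all small cells assigned to $u$. For each fixed integer $i$, the Fourier coefficient of $P\overline\Psi-\Xi$ at $iu$ is $O(A^2/d\eps_u)+o(A^2)$. It is $o(A^2)$ if the family also contains all cells of level $1$.
\end{prop}

{\it Proof}. (a) Let $\gamma=g/d$ and $F_i=\sum_{y\in J_i\cap\Z}e(\gamma(y)x+y\theta_2)$, and let $w(x)=x^{-4}\sin^6(x/2)$. The functions $w/x^2$, $w$ and $x^2w$ are integrable, with Fourier transforms supported in $[-1,1]$. It suffices to show that $\int_\R\int_0^1w\,|\sum F_i|^4\,d\theta_2\,dx\lesssim A^4$.

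The nonzero terms in the expansion come from rows $k_1\le k_2\le k_3\le k_4$ with $k_1+k_4=k_2+k_3$ and
$$
\gamma(k_1)+\gamma(k_4)-\gamma(k_2)-\gamma(k_3)\le1 .
$$
The left side is the integral of $\min(y-k_1,k_2-k_1,k_4-y)^+$ against $\mu/d$. If $k_1$ and $k_2$ were in different blocks, the block of $k_2$ alone would contribute at least $6$. So $k_1,k_2$ share a block, and then so do $k_3,k_4$. It remains to bound $\sum_{i,j}I_{ij}$, where $I_{ij}=\iint w|F_iF_j|^2$.

Let $S_i$ be the interval spanned by the slopes of $\gamma$ on $J_i$. These intervals have disjoint interiors and lengths $|S_i|\ge1/2t$. Let $\beta_{ij}$ be the distance between $S_i$ and $S_j$. A nonzero term of $I_{ij}$ has a common difference of at most $\min(4t,1/\beta_{ij})$, so
\be\label{eq:Iij}
I_{ij}\lesssim t^2[1+\min(t,1/\beta_{ij})].
\ee
The same is true with $x^2w$ in place of $w$. The pairs with $\beta_{ij}\ge1$ therefore contribute $O(A^4)$.

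For fixed $j$, list the $i>j$ with $\beta_{ij}\le|S_i|$. Along this list $\beta_{ij}$ at least doubles at each step, and it is at least $1/2t$ after the first term. The same holds for $i<j$. By (\ref{eq:Iij}), the pairs with $\beta_{ij}\le\max(|S_i|,|S_j|)$, including the diagonal, contribute $O(A^4+A^2t^2)$.

For the remaining pairs, $\beta=\beta_{ij}$ satisfies $|i-j|/t\lesssim\beta<1$, and $S_i\cup S_j$ has diameter at most $3\beta$. Where $|x|>1/6\beta$ we have $w\le36\beta^2x^2w$, so that range contributes $O(t^2)$ to $I_{ij}$. Where $|x|\le1/6\beta$, one of the intervals $\theta_2+xS_i$ and $\theta_2+xS_j$ stays at distance at least $|x|\beta/2$ from $\Z$. The Kusmin--Landau inequality (\cite{GK91}, Theorem 2.1) bounds a sum of $e(\phi(y))$ over an interval by $O(1/\eta)$ when the increments of $\phi$ are monotone and lie in $[k+\eta,k+1-\eta]$ for an integer $k$. Hence
$$
|F_iF_j|^2\lesssim(|F_i|^2+|F_j|^2)/(x\beta)^2,
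$$
and this range contributes $O(t/\beta^2)=O(t^3/|i-j|^2)$. The total is again $O(A^4+A^2t^2)=O(A^4)$.

(b) Let $\varphi$ be the sum of the $\varphi_Q$ in the family. The coefficient at $h$ is
\be\label{eq:coef}
\sum_{y\in\JJ}\sum_{x\in\Z}\varphi(x+h_1,y+h_2)\overline{\hat\Psi(x,y)}.
\ee
For each $y\in\JJ$,
$$
|\hat\Psi(x,y)|\lesssim d^{-1}(1+|x-g(y)|/d)^{-3},\qquad\sum_x\hat\Psi(x,y)=0 .
$$
So every row contributes $O(1)$. Fix a large $L$. By Proposition \ref{prop:count}(b), for all but $O(Lt^2)=o(A^2)$ rows, $g(y)+h_1$ is not within $Ld$ of an end of the chord at height $y+h_2$. Then $|\partial_x\varphi|\lesssim1/Ld$ within $Ld/2$ of that point, and the row contributes $O(1/L)$. Since $L$ is arbitrary, (b) follows.

(c) Fix $L$, and discard the $O(Lt^2)$ rows of $\JJ$ whose chords are shorter than $2Ld$. Consider a cell that contains a lattice point of a remaining row $y$, within $Ld$ of the left end. At that point $r\le3Lt$, so $N(Q)\lesssim L^2dt=o(s)$. If $\Vert v\Vert_Q\le\eps_v$ for a direction $v=(p,q)\ne u$, then (\ref{eq:norm}) gives
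$$
\eps_vLt\gtrsim1,\qquad|g'(y+)-p/q|\lesssim\eps_vLd .
$$
By Proposition \ref{prop:count}(a), this happens for $O(\eps_vLt^2)$ rows. Discard these too; summed over $v$, they number $O(Lt^2)$.

Each cell still under consideration is either of level $1$, or small and assigned to $u$. Those of level $1$ reach only to depth $3/\eps_u$. Thus $\varphi$ may be replaced in (\ref{eq:coef}) by the indicator of $\{x\ge x_y\}$, with an error of $O(1/L+1/d\eps_u)$ for each remaining row. The term $1/d\eps_u$ is absent if the cells of level $1$ are included. After the replacement, summing the geometric series gives the coefficient of $\Xi$. \qed

The weight of the curved arcs in directions of length greater than $k$ is measured by
$$
\Delta(k,\tau)=\limsup_{n\to\infty}\ {1\over s^2}\sum_{|u|>k}{Z_u(\tau)\over\eps_u}.
$$
This decreases in both arguments. Arcs in long directions would create peaks of $D$ that are spread over the whole torus, and a fixed set cannot avoid such peaks. The next proof makes this precise.

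\begin{prop}\label{prop:moving}
$\Delta(k,\tau)\to0$ as $k,\tau\to\infty$.
\end{prop}

{\it Proof}. Suppose not, and recall that $Z_u\lesssim(s\eps_u)^2$ and $\sum\eps_u\le1$. Along a subsequence there are then $\tau_n\to\infty$ and sets $U$ of directions with
$$
\min_{u\in U}|u|\to\infty,\qquad\sum_{u\in U}\eps_u\gtrsim1,\qquad Z_u(\tau_n)\gtrsim(s\eps_u)^2\quad(u\in U).
$$
Constants may now depend on this subsequence. They do not depend on $\lambda$, a large dyadic number that is held fixed as $n\to\infty$.

For $u\in U$, (\ref{eq:arc}) holds with $A=A_u=s\eps_u$, $d=\lambda/\eps_u$ and $t=\lambda A_u/\tau_n$. Construct $\Psi_u$ with $\kappa$ supported in $[1/8,1/4]$. It is supported in the strip
$$
\Sigma_u=\{\theta:\ \eps_u/8\lambda\le u\cdot\theta\le\eps_u/4\lambda\pmod1\},
$$
on which $w_u\asymp\lambda$. Let $H_u=D_u\overline{\Psi_u}/A_u$ and $H=\sum_{u\in U}H_u$. By Proposition \ref{prop:test} and (\ref{eq:Xi}),
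\be\label{eq:H}
{\rm Im}\int H\,dm\gtrsim s,\qquad\hat H(h)=o(s)\quad{\rm for\ each\ fixed}\ h\ne0 .
\ee
Summing (\ref{eq:small}) over the levels gives $\int_{\Sigma_u}|D_u|^2\,dm\lesssim\lambda s^2\eps_u$. Also $\Vert\Psi_u/A_u\Vert_4^4\lesssim\eps_u/\lambda$. By H\"older's inequality, any functions $q_u$ satisfy
\be\label{eq:holder}
\sum_{u\in U}\int|H_uq_u|\,dm\lesssim s\Big(\lambda\sum_{u\in U}\int_{\Sigma_u}|q_u|^4\,dm\Big)^{1/4}.
\ee

The function $\sum_{u\in U}1_{\Sigma_u}$ has mean $O(1/\lambda)$ and is bounded in $L^2$, by pairwise independence. Each of its nonconstant Fourier coefficients eventually vanishes. So for a fixed bounded $q_u=q$, the right side of (\ref{eq:holder}) is $O(s\Vert q\Vert_4)+o(s)$. Take $q=1_{E_0}-\Pi$, where $\Pi$ is a trigonometric polynomial of mean $m(E_0)$ that is close to $1_{E_0}$ in $L^4$. With (\ref{eq:H}) this gives ${\rm Im}\int_{E_0}H\,dm\gtrsim s$.

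Let $\Sigma_u'$ be the part of $E_0\cap\Sigma_u$ on which
$$
\sum_{v\ne u}w_v^2\le\sqrt\lambda\qquad{\rm and}\qquad|\Psi_u|\le C'A_u .
$$
These conditions fail on a fraction $O(\lambda^{-1/4}+C'^{-4})$ of $\Sigma_u$. For large $C'$ and $\lambda$, (\ref{eq:holder}) therefore gives
$$
\sum_{u\in U}\int_{\Sigma_u'}|D_u|\,dm\gtrsim s .
$$
The sets $\Sigma_u'$ are disjoint, and their union $B$ has measure $O(1/\lambda)$. On $\Sigma_u'$ we have $|\sum_{v\ne u}D_v|\le\lambda^{1/4}\Theta^{1/2}$, where $\Theta$ is formed as in (\ref{eq:theta}) from all directions, with $\Lambda=1$. The integral of this bound over $B$ is $O(s\lambda^{-1/4})$. Hence $\int_B|\sum_vD_v|\,dm\gtrsim s$ for large $n$. Since $\lambda$ is arbitrarily large, this contradicts Proposition \ref{prop:large}. \qed

\section{The Limit}

\begin{prop}\label{prop:null}
For every bounded measurable $q$, $\int_{E_0}qD\,dm=o(s)$.
\end{prop}

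{\it Proof}. Given $\eta>0$, choose $k$ and $\tau$ with $\Delta(k,\tau)<\eta^2$. Take $\Lambda$ large, and then $n$ large. Let $P$ and $P'$ be the parts of $\sum_{|u|>k}D_u$ with levels above $\Lambda$ and at most $\Lambda$, respectively. By (\ref{eq:small})--(\ref{eq:w}),
$$
\int_{\T^2\setminus W_\Lambda}|P|\,dm\lesssim\eta s .
$$
The count of lattice points preceding (\ref{eq:small}) gives $\Vert P'\Vert_2^2\lesssim s^2(\eta^2\Lambda+O_\tau(1))$. Hence $\int_{W_\Lambda}|P'|\,dm\lesssim\eta s$.

The functions $w_u$ with $|u|\le k$ are bounded on $E_0$. So $(P+P')/s$ is uniformly integrable there, by (\ref{eq:theta}) and Proposition \ref{prop:large}, and it does not depend on $\Lambda$. Its $L^1$ norm over $E_0\cap W_\Lambda$ is therefore at most $\eta$. Altogether $\int_{E_0}|P|\,dm\lesssim\eta s$.

The other cells of level above $\Lambda$ contribute $O_k(s/\sqrt\Lambda)+O(s/l_\Lambda)$ in $L^1(E_0)$, by the same two results. Thus $D/s$ is within $O(\eta)$, in $L^1(E_0)$, of its part with levels at most $\Lambda$. That part is bounded in $L^2(\T^2)$ and has Fourier coefficients at most $1/s$, so it tends weakly to zero. \qed

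\begin{prop}\label{prop:scale}
The limit of $\sigma/s$ is positive.
\end{prop}

{\it Proof}. Suppose that $\sigma/s\to0$. By Proposition \ref{prop:jensen}(b),
\be\label{eq:nocap}
\cp\{\LL\ge\log(\eta s)\}\to0\quad{\rm for\ every}\ \eta>0 .
\ee
We show in three steps that (\ref{eq:s}) holds at $T=s/2$ for large $n$. This contradicts the definition of $s$.

\medskip
{\it Step 1: $\Delta(0,\tau)\to0$ as $\tau\to\infty$.} If not, Proposition \ref{prop:moving} provides a fixed direction $u$, a subsequence, and $\tau_n\to\infty$ with $Z_u(\tau_n)\gtrsim s^2\eps_u>0$. Constants in this step may depend on these choices. Since $Z_u\lesssim(s\eps_u)^2$, we have $\eps_u\gtrsim1$. So (\ref{eq:arc}) holds with $A=s$, $d=1$ and $t=s\eps_u/\tau_n$. We may keep the $u$-coordinates fixed. As $E_0=-E_0$, we may also choose $\kappa$ with $\int_{E_0}\kappa(\theta_1)\,dm>0$.

Let $k_n\to\infty$ so slowly that $\sum_{|v|\le k_n}w_v^2$ stays bounded on $E_0$. Fix $\Lambda$, and write $D=P+P'+P''$ as follows. The sum $P$ contains the cells of level $1$, the small cells assigned to $u$, and the other small cells of level at most $\Lambda$. The sum $P'$ contains the remaining small cells assigned to directions $|v|\le k_n$. By (\ref{eq:theta}), $\Vert P'\Vert_{L^2(E_0)}\lesssim s/\sqrt\Lambda$.

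We claim that $P''/s\to0$ in measure on $E_0$. Its very high levels are uniformly small in measure, by Proposition \ref{prop:large}, (\ref{eq:theta}) and (\ref{eq:w}). So consider one fixed level $\lambda$, and let $0<\eta<1$.

There are $O_{\lambda,\eta}(s)$ cells of this level with $N(Q)\ge\eta s$. For fixed $R$, the union of their sets $\pr(RM_Q^\circ)$ has measure tending to zero, by Proposition \ref{prop:full}, (\ref{eq:scale}) and (\ref{eq:nocap}). By (\ref{eq:cell}) and (\ref{eq:L2}), their contribution is $o(s)$ in $L^1$. The other cells of this level in $P''$ are small, are assigned to directions $|v|>k_n$, and have $\max(1,r)\lesssim\eta s\eps_v$. Counting their lattice points bounds their squared $L^2$ norm by $C\lambda\sum_{|v|>k_n}Z_v(c/\eta)/\eps_v$. By Proposition \ref{prop:moving}, this is eventually an arbitrarily small multiple of $s^2$ if $\eta$ is small. The claim follows.

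Since $D/s\to0$ in $L^2(E)$, we find that $(P+P')/s\to0$ in measure on $E_0$. On the support of $\Psi$, $P/s$ is bounded in $L^2$, by (\ref{eq:L2}) and (\ref{eq:theta}). Also $\Psi/s$ is bounded in $L^4$. Thus $\int_{E_0}(P+P')\overline\Psi\,dm=o(s^2)$. By Proposition \ref{prop:test}, $(P\overline\Psi-\Xi)/s^2$ tends weakly to zero in $L^{4/3}$. Therefore
$$
\Big|\int_{E_0}\Xi\,dm\Big|\lesssim s^2/\sqrt\Lambda+o(s^2),
$$
with a constant independent of $\Lambda$. For large $\Lambda$ this contradicts (\ref{eq:Xi}).

\medskip
{\it Step 2: well spread families of full cells have $o(s)$ members.} Use the standard coordinates. Say that a cell of depth $d$ is {\it aligned} with $u=(p,q)$ if $|q|d\le c_1$, where $c_1$ is a small absolute constant. Let $\FF$ be a family of full cells, not necessarily meeting $\Gamma$, with $V(Q)\asymp s$. Suppose that for all $u$ and all small $\eps$,
\be\label{eq:spread}
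\#\{Q\in\FF:\ Q\ {\rm is\ aligned\ with}\ u,\ \Vert u\Vert_Q\le\eps\}\lesssim s\eps .
\ee
The constants in these two hypotheses need only be independent of $n$. We claim that $\#\FF=o(s)$.

We may assume that $\#\FF\le s$, so that (\ref{eq:spread}) holds for all $\eps$. For $Q\in\FF$ let
$$
\Omega_Q=\{x(1,-\beta):\ c/d\le x\le2c/d,\ |\beta-\alpha|\le d/r\}.
$$
By (\ref{eq:norm}), $\Omega_Q\subset M_Q^\circ$ and $|\Omega_Q|\asymp1/s$. A point of $\Omega_Q$ determines $d$ and $r$ up to bounded factors, and $\alpha$ up to $O(d/r)$. So these sets have bounded overlap, by (\ref{eq:window}).

Consider a strip $|u\cdot\zeta|\le\eps$. If $Q$ is not aligned with $u$, then $\Omega_Q\subset\{|\zeta_1|\lesssim|q|/c_1\}$, and this region meets the strip in area $O(\eps)$. If $Q$ is aligned with $u$ and $\Omega_Q$ meets the strip, then, with absolute constants,
$$
{1\over V(Q)}\lesssim{1\over N(Q)}\le\Vert u\Vert_Q\lesssim\eps+{|q|\over r}\lesssim\eps+{c_1\over V(Q)}.
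$$
For small $c_1$ this forces $\Vert u\Vert_Q\lesssim\eps$, so there are $O(s\eps)$ such cells. Hence a fixed multiple of Lebesgue measure on $\bigcup\Omega_Q$ is admissible. Its mass is $\gtrsim\#\FF/s$. Proposition \ref{prop:full}(b) and (\ref{eq:nocap}) now prove the claim.

\medskip
{\it Step 3: both terms of (\ref{eq:s}) tend to zero at $T=s/2$.} Fix $0<\eta\le1/8$. The directions with $\eps_u(T)>0$ fall into three classes.

The first class consists of those with no $T$-heavy number. Each has a patch on which $V\asymp N\asymp T$, $\Vert u\Vert\asymp1/T$, and $\Vert v\Vert\gtrsim1$ for $v\ne u$. Choose one cell meeting each patch. These cells are distinct and satisfy (\ref{eq:spread}). So the class has $o(s)$ members and contributes $o(1)$ to $\sum\eps_u(T)$.

For the other directions write $\eps=\eps_u(T)$. The second class consists of those for which at least half of the rows counted in $Y_u(1/\eps,T\eps)$ have $\max(1,r(y,1/\eps))\le\eta T\eps$. For them,
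$$
Y_u(4/\eps,\ 4\eta T\eps)\ge{\textstyle{1\over2}}C_1(T\eps)^2 .
$$
Thus $\eps/4$ is $s$-heavy, $\eps_u\ge\eps/4$, and $Z_u(1/8\eta)\gtrsim(s\eps)^2$. By Schwarz' inequality, the sum over this class satisfies
$$
\limsup\Big(\sum\eps_u(T)\Big)^2\le\limsup\sum{\eps_u(T)^2\over\eps_u}\lesssim\Delta(0,1/8\eta).
$$

In the third class, at least a quarter of the rows counted have a patch and satisfy $\eta T\eps<\max(1,r)\le T\eps$. These patches have total area at least $cC_1T^2\eps$. The cells that meet them are full, with $\Vert u\Vert_Q\asymp\eps$ and $\eta T\lesssim V(Q)\lesssim T$. In the standard coordinates, the points of those cells that are not aligned with $u$ satisfy
$$
d\gtrsim c_1/|q|,\qquad|q|/\eps\lesssim r\lesssim T/d,\qquad|\alpha-p/q|\lesssim\eps d/|q| .
$$
By (\ref{eq:window}), they have area $O(T^2\eps/|q|d)$ for each dyadic $d$, and so $O(T^2\eps/c_1)$ in all. These constants do not involve $C_1$ or $\eta$. Choose $C_1$ so large that at least $T\eps$ aligned cells remain, and select exactly $T\eps$ of them.

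A cell cannot be aligned with two directions that both have norm $O(1)$, since then
$$
|pq'-p'q|\le|q'|\,|p-q\alpha|+|q|\,|p'-q'\alpha|\le Cc_1<1 .
$$
So the selections for different directions are disjoint, and their union satisfies (\ref{eq:spread}). By Step 2 the third class contributes $o(1)$. Letting $\eta\to0$ and using Step 1, we conclude that $\sum_u\eps_u(T)\to0$.

Suppose finally that $|\{\psi_T\le1\}|\ge c'T^2$ along a subsequence, for some $c'>0$. Then $\psi_T(z_*)>1$ for large $n$. On each ray in (\ref{eq:ray}), let $t_1=\inf\{t:\psi_T(z_t)\ge1\}$. Then $\psi_T\ge c$ for $t>t_1$, and if $t_1>0$, then $1/4\le\psi_T\le1$ for $t_1/2\le t\le t_1$. Integration over the rays gives
$$
|\{c\le\psi_T\le1\}|\gtrsim c'T^2 .
$$
A point of this set with $V<cT$ has $\Vert u\Vert\asymp\eps_u(T)$ for some $u$. By (\ref{eq:light}), such points have area $O(T^2\sum\eps_u(T))=o(T^2)$. The rest of the set therefore meets $\gtrsim c'T$ cells. These have $V(Q)\asymp T$, are full by (\ref{eq:N}), and have $\Vert u\Vert_Q\gtrsim\max(\eps_u(T),1/T)$ for every $u$. Summing (\ref{eq:light}) over dyadic $\eps$ shows that they satisfy (\ref{eq:spread}), which contradicts Step 2. \qed

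{\it Proof of Proposition \ref{prop:main}}. By the last two propositions, $\int_{E_0}qD\,dm=o(\sigma)$ along the chosen subsequence, for every bounded $q$. The sets $E_0$ exhaust $E$ up to a null set, and $D/\sigma$ is bounded in $L^2(E)$. So $D/\sigma\to0$ weakly in $L^2(E)$. \qed

This completes the proof of Theorem \ref{thm:main}. The next statement extends it. For a fixed array it also contains the central limit theorem of \cite{MW11} for unions of rectangles, with $O(\sigma^2)$ in place of $o(\sigma^2)$.

\begin{cor}\label{cor:rect}
Fix $\bm{a}\in\ell^2(\Z^2)$. Let $\Gamma_n$ be obtained from a convex set, possibly empty, by adding or deleting $\ell_n$ pairwise disjoint rectangles with sides parallel to the axes. If $\sigma(\bm{a},\Gamma_n)\to\infty$ and $\ell_n=O(\sigma^2(\bm{a},\Gamma_n))$, then the conclusions of Theorem \ref{thm:main} hold.
\end{cor}

{\it Proof}. Use (\ref{eq:reduce}) with $E=\{|f|\ge\eta,\ \langle\theta_1\rangle\ge\eta,\ \langle\theta_2\rangle\ge\eta\}$. Write $D=D'+D''$, where $D'$ is the kernel of the convex set. The polynomial $(1-e(\theta_1))(1-e(\theta_2))D''$ has at most $4\ell_n$ nonzero coefficients, each at most $4$ in absolute value. So $D''/\sigma$ is bounded and tends weakly to zero in $L^2(E)$. Then $D'/\sigma$ is bounded in $L^2(E)$, and Proposition \ref{prop:main} applies to it. \qed

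For rectangles, $\rho$ is small whenever $\sigma/\Vert\bm{a}\Vert_2$ is large \cite{MW11}. This uniformity fails for convex sets. Take $\Gamma_n=\{(x,y)\in\Z^2:1\le y\le n,\ y^2\le x\le n^2\}$. Then $(1-e(\theta_1))D$ differs from $\sum_{y=1}^ne(y^2\theta_1+y\theta_2)$ by a function that is bounded in measure. The last sum has second moment $n$ and fourth moment at most $2n^2$. So for large $n$, $|D|\ge c\sqrt n$ on a symmetric set $B$ with $m(B)\ge c$.

The real array for which $f=1_B/D$ has $\sigma/\Vert\bm{a}\Vert_2\ge c\sqrt n$, and yet $\rho\ge m(B)^{1/2}$. With innovations equal to $\pm1$, the characteristic function of $S/\sigma$ vanishes at the bounded argument $\pi/2\rho$. So $G$ does not approach $\Phi$.

\end{document}
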